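\documentclass[11pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbf{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\step}[2]{\medskip\noindent\underline{\textit{Step #1}}: #2\par\nopagebreak\smallskip}

\title{A Short Existence Proof for Bang-Bang Nash Equilibria of a Markovian Stochastic Differential Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamad\`ene and Mu proved the existence of a bang-bang Nash equilibrium for a nonzero-sum game, in weak formulation, in which two players add bounded controls to the drift of a Brownian motion. The uncontrolled drift is Borel with linear growth, and the payoffs are Borel functions of the terminal state with polynomial growth. We give a short proof of their theorem under the same assumptions, including the solvability of the associated backward equation with discontinuous generator. The proof rests on one identity between martingale representations and on a backward induction with a small time lag. It uses no theory of nonlinear backward equations, no parabolic estimates and no fixed point theorem.
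\end{abstract}

\section{Introduction}

The subject of this paper is the following nonzero-sum stochastic differential game (NZSDG, for short). Two players choose adapted processes $u$ and $v$, with values in $U=[0,1]$ and $V=[-1,1]$. The state is a weak solution of
\[
dX_s=\big(f(s,X_s)+u_s+v_s\big)\,ds+dB_s,\qquad s\le T,\qquad X_0=x_0,
\]
and player $i$ receives $J_i(u,v)=\E[g_i(X_T)]$. A Nash equilibrium point (NEP, for short) is a pair of controls from which neither player gains by deviating alone.

Hamad\`ene and Mu \cite{HM} proved that a NEP exists when $f$ is Borel with linear growth and $g_1,g_2$ are Borel with polynomial growth. They obtain it from a solution $(Y^i,Z^i)_{i=1,2}$ of a backward stochastic differential equation (BSDE). It is of bang-bang type, in the sense that player $i$ uses an endpoint of her interval wherever $Z^i\ne0$. The difficulty is that the BSDE is a coupled system whose generator is discontinuous in $(Z^1,Z^2)$.

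Three methods have been applied to such games. The BSDE method was developed for continuous generators in \cite{HLP,HMunb}, and recently on an infinite horizon in \cite{HSW}. Discontinuous generators are treated in \cite{HM,HM20}. The proof in \cite{HM} smooths and truncates the generator, solves the resulting Lipschitz systems from every initial point, and bounds their solutions by comparison. It then proves in turn the convergence of the value functions, of the processes $Z$ and $Y$, and of the generators. The second method uses Sobolev estimates for the parabolic system of the game. It is followed by Mannucci \cite{Ma} in bounded domains, and by Hamad\`ene and Mannucci \cite{HMa} in the whole space with continuous data. The third method, that of Borkar and Ghosh \cite{BG}, applies Fan's fixed point theorem to best responses in a compact space of relaxed Markov strategies.

We prove the theorem of \cite{HM} by a shorter route. For each pair of controls $a$, the martingale representation of a terminal payoff gives an integrand $Z^a$. Subtracting the representations for two pairs gives identity \eqref{eq:identity} below. Its mean is the verification theorem. Its second moment shows that $Z^a$ after time $t$ depends only on the controls after time $t$, and that weak convergence of feedback controls forces strong convergence of the integrands. By the first property, backward induction produces feedbacks which respond optimally to their own integrands evaluated slightly later. By the second, a weak limit of these feedbacks is a NEP. We never have to pass to the limit in a BSDE, because the limiting feedback has its own martingale representation.

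Several ingredients are borrowed. The mean of \eqref{eq:identity} is the classical martingale verification argument, as in \cite{DV}. Weak topologies on Markov controls go back to Bismut \cite{Bi} and Borkar \cite{Bo}. The use of transition densities to turn weak convergence into strong convergence underlies \cite{HLP,HM}, and \cite{HM} also defines the controls on $\{Z^i=0\}$ as weak limits. The fact that $Z^a$ is a function of time and state for a feedback $a$ is of a known type \cite{CJPS,EPQ}, and we include a direct proof. The time lag is Tonelli's device for Volterra equations \cite{To}. Our contribution is to combine these ideas through \eqref{eq:identity}, which then replaces the nonlinear BSDE theory, the parabolic estimates and the fixed point theorem of the three methods above.

In Subsections \ref{ss:problem} and \ref{ss:bang} we define the game and its BSDE. The results are stated in Subsection \ref{ss:main} and proved in Subsection \ref{ss:proofs}, using only textbook stochastic calculus and measure theory. Section \ref{s:gen} treats several players with convex sets of drifts, several dimensions, and a bounded, Lipschitz, uniformly nondegenerate diffusion coefficient.

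\section{The bang-bang NZSDG and its BSDE}\label{s:main}

\subsection{Statement of the problem}\label{ss:problem}

Fix $T>0$ and $x_0\in\R$, and put $S=[0,T]\times\R$. Let $B$ be a real Brownian motion on $(\Omega,\cF,\bP)$ with completed natural filtration $(\cF_t)_{t\le T}$, and let $X=x_0+B$. Throughout this section $f:S\to\R$ and $g_1,g_2:\R\to\R$ are Borel functions such that, for some $C\ge0$ and $\gamma\ge1$,
\begin{equation}\label{eq:growth}
|f(t,x)|\le C(1+|x|),\qquad |g_1(x)|+|g_2(x)|\le C(1+|x|^\gamma).
\end{equation}

Let $\cM$ be the set of progressively measurable processes $a=(u,v)$ with values in $U\times V=[0,1]\times[-1,1]$. Writing $\cE$ for the stochastic exponential, we set, for $a\in\cM$,
\[
b^a=u+v,\qquad \Gamma^a_s=f(s,X_s)+b^a_s,\qquad
\zeta^a=\cE\Big(\int_0^\cdot\Gamma^a_s\,dB_s\Big),\qquad d\bP^a=\zeta^a_T\,d\bP .
\]
Since $\Gamma^a$ grows at most linearly in $B$, Bene\v{s}' criterion \cite[Corollary 3.5.16]{KS} shows that $\bP^a$ is a probability. It is equivalent to $\bP$, and by Girsanov's theorem $B^a=B-\int_0^\cdot\Gamma^a_s\,ds$ is a $\bP^a$-Brownian motion. Thus $dX_s=\Gamma^a_s\,ds+dB^a_s$. The payoffs are
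\[
J_i(a)=\E^a[g_i(X_T)],\qquad i=1,2,
\]
where $\E^a$ is the expectation under $\bP^a$. A pair $(u^*,v^*)\in\cM$ is a NEP if
\[
J_1(u,v^*)\le J_1(u^*,v^*)\quad\text{and}\quad J_2(u^*,v)\le J_2(u^*,v^*)\qquad\text{for all }(u,v)\in\cM .
\]

A \emph{feedback} is a Borel map $a:S\to U\times V$. We identify it with the control $(a(s,X_s))_{s\le T}$. Since $X_s$ has a positive density for $s>0$, two Borel functions on $S$ agree Lebesgue-a.e.\ if and only if they agree at $(s,X_s)$, $ds\otimes d\bP$-a.e. Feedbacks which agree a.e.\ are therefore regarded as equal.

\subsection{Bang-bang controls}\label{ss:bang}

For $p\in\R$, the maximizers of $u\mapsto pu$ on $U$ and of $v\mapsto pv$ on $V$ are the numbers
\[
\bar u(p,\theta)=\begin{cases}1,&p>0,\\ \theta,&p=0,\\ 0,&p<0,\end{cases}
\qquad\qquad
\bar v(p,\vartheta)=\begin{cases}1,&p>0,\\ \vartheta,&p=0,\\ -1,&p<0,\end{cases}
\]
where $\theta\in U$ and $\vartheta\in V$ are arbitrary. The BSDE of the game is the system
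\begin{equation}\label{eq:bsde}
\left\{\begin{aligned}
-dY^i_s&=Z^i_s\big(f(s,X_s)+\bar u(Z^1_s,\theta_s)+\bar v(Z^2_s,\vartheta_s)\big)\,ds-Z^i_s\,dB_s,\\
Y^i_T&=g_i(X_T),\qquad i=1,2.
\end{aligned}\right.
\end{equation}
We ask of a solution the same properties as \cite{HM}.

\begin{definition}\label{def:sol}
A \emph{solution} of \eqref{eq:bsde} is a family of progressively measurable processes $(Y^1,Z^1,Y^2,Z^2,\theta,\vartheta)$ such that:
\begin{itemize}
\item[(i)] $(\theta,\vartheta)$ takes values in $U\times V$, $\int_0^T|Z^i_s|^2ds<\infty$ a.s., and \eqref{eq:bsde} holds;
\item[(ii)] there are Borel functions $\eta^1,\eta^2$ on $S$, of polynomial growth, such that a.s.\ $Y^i_s=\eta^i(s,X_s)$ for all $s\le T$.
\end{itemize}
\end{definition}

\subsection{Main result}\label{ss:main}

The first proposition represents the payoffs and compares two arbitrary pairs of controls.

\begin{proposition}\label{p:compare}
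Assume \eqref{eq:growth}. For $a\in\cM$ and $i=1,2$ there is a progressively measurable process $Z^{i,a}$, unique $ds\otimes d\bP$-a.e., such that $\E^a[(\int_0^T|Z^{i,a}_s|^2ds)^2]<\infty$ and
\begin{equation}\label{eq:rep}
Y^{i,a}_t:=\E^a[g_i(X_T)\mid\cF_t]=J_i(a)+\int_0^tZ^{i,a}_s\,dB^a_s,\qquad t\le T.
\end{equation}
Moreover, for all $a,c\in\cM$ and $t\le T$,
\begin{align}
J_i(c)-J_i(a)&=\E^c\int_0^TZ^{i,a}_s(b^c_s-b^a_s)\,ds,\label{eq:mean}\\
\E^c\int_t^T|Z^{i,c}_s-Z^{i,a}_s|^2ds&\le\E^c\Big[\Big(\int_t^TZ^{i,a}_s(b^c_s-b^a_s)\,ds\Big)^2\Big].\label{eq:var}
\end{align}
\end{proposition}

The next three statements are the results of \cite{HM}. We record in addition that the equilibrium is given by a feedback.

\begin{proposition}\label{p:verif}
Assume \eqref{eq:growth}. For every solution of \eqref{eq:bsde}, the pair $(\bar u(Z^1,\theta),\bar v(Z^2,\vartheta))$ is a NEP.
\end{proposition}

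\begin{theorem}\label{t:bsde}
Assume \eqref{eq:growth}. Then \eqref{eq:bsde} has a solution in which $Z^1_s$, $Z^2_s$, $\theta_s$ and $\vartheta_s$ are Borel functions of $(s,X_s)$.
\end{theorem}

Together, Proposition \ref{p:verif} and Theorem \ref{t:bsde} give the main result.

\begin{theorem}\label{t:nash}
Assume \eqref{eq:growth}. Then the game has a NEP of the bang-bang form $(\bar u(Z^1,\theta),\bar v(Z^2,\vartheta))$, built from a solution of \eqref{eq:bsde}. It can be chosen to be a feedback.
\end{theorem}

\subsection{Proofs}\label{ss:proofs}

We omit the index $i$ in arguments which concern one payoff at a time.

\subsubsection{Pre-results}

Two estimates are needed. First, Gronwall's lemma gives
\begin{equation}\label{eq:gronwall}
\sup_{s\le T}|X_s|\le C'\Big(1+|x_0|+\sup_{s\le T}|B^a_s|\Big),
\end{equation}
with $C'$ depending only on $C$ and $T$. So $\sup_s|X_s|$ and $g(X_T)$ have moments of all orders under every $\bP^a$.

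Second, for $a,c\in\cM$ we have $d\bP^c/d\bP^a=\cE(\int_0^\cdot(b^c_s-b^a_s)\,dB^a_s)_T$ and $|b^c-b^a|\le3$. The second moment of this density under $\bP^a$ is thus at most $e^{9T}$. By the Cauchy--Schwarz inequality, every random variable $\xi$ satisfies
\begin{equation}\label{eq:change}
\E^c|\xi|\le\kappa\,(\E^a[\xi^2])^{1/2},\qquad\kappa=e^{9T/2}.
\end{equation}

\subsubsection{Proof of Proposition \ref{p:compare}}

The process $\zeta^aY^a$ is a $\bP$-martingale in the filtration of $B$, so $d(\zeta^aY^a)=\phi\,dB$ for some $\phi$. It\^o's formula gives \eqref{eq:rep} with $Z^a=\phi/\zeta^a-Y^a\Gamma^a$. Uniqueness follows from $Z^a_s\,ds=d\langle Y^a,B\rangle_s$. The moment bound follows from $g(X_T)\in L^4(\bP^a)$ by the inequalities of Doob and Burkholder--Davis--Gundy.

Now write $g(X_T)$ in two ways:
\[
Y^a_t+\int_t^TZ^a_s\,dB^a_s=g(X_T)=Y^c_t+\int_t^TZ^c_s\,dB^c_s .
\]
Since $dB^a_s=dB^c_s+(b^c_s-b^a_s)\,ds$, this reads
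\begin{equation}\label{eq:identity}
\int_t^TZ^a_s(b^c_s-b^a_s)\,ds=(Y^c_t-Y^a_t)+\int_t^T(Z^c_s-Z^a_s)\,dB^c_s .
\end{equation}
By \eqref{eq:change}, both $|Y^a_t|^2$ and $\int_0^T|Z^a_s|^2ds$ are $\bP^c$-integrable. Hence the last integral in \eqref{eq:identity} is centered under $\bP^c$, and it is orthogonal to $Y^c_t-Y^a_t$ in $L^2(\bP^c)$. Taking means at $t=0$ gives \eqref{eq:mean}. Taking second moments gives \eqref{eq:var}.\qed

\subsubsection{Proof of Proposition \ref{p:verif}}

Put $a=(u^*,v^*)=(\bar u(Z^1,\theta),\bar v(Z^2,\vartheta))$. Equation \eqref{eq:bsde} says that $dY^i=Z^i\,dB^a$. By Definition \ref{def:sol}(ii) and \eqref{eq:gronwall}, $\sup_s|Y^i_s|$ is $\bP^a$-integrable. So $Y^i$ is a $\bP^a$-martingale with terminal value $g_i(X_T)$, and $Z^i=Z^{i,a}$. For any control $u$ of the first player, \eqref{eq:mean} gives
\[
J_1(u,v^*)-J_1(u^*,v^*)=\E^{(u,v^*)}\int_0^TZ^1_s(u_s-u^*_s)\,ds\le0,
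\]
because $u^*_s$ maximizes $u\mapsto Z^1_su$ on $U$. The same argument applies to the second player.\qed

\subsubsection{Proof of Theorem \ref{t:bsde}}

The first two steps study $Z^a$ for a feedback $a$. The last two construct the equilibrium.

\step{1}{Markov representation.}

\emph{For a feedback $a$, the process $Y^a$ has the form required in Definition \ref{def:sol}(ii), and $Z^a_s=z^a(s,X_s)$ a.e.\ for some Borel function $z^a:S\to\R$.}

Under $\bP^a$, the process $X$ solves $dX_s=\beta(s,X_s)\,ds+dB^a_s$, where $\beta=f+b^a$ is Borel with linear growth. We use the standard fact that such an equation has a unique solution in law from each initial point $(t,x)$, and that these laws depend measurably on $(t,x)$ and form a strong Markov family \cite[Chapters 6 and 10]{SV}. Denote their expectations by $\E_{t,x}$.

The Borel function $\eta(t,x)=\E_{t,x}[g(X_T)]$ has polynomial growth, by \eqref{eq:gronwall} applied from $(t,x)$. The strong Markov property gives $Y^a_\tau=\eta(\tau,X_\tau)$ a.s.\ for every stopping time $\tau\le T$. Two optional processes which agree at all stopping times are indistinguishable (the section theorem, \cite[Chapter IV, \S5]{RY}). This proves the claim for $Y^a$.

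Next set $Z^a=0$ after time $T$. For $\varepsilon>0$ and $t'=(t+\varepsilon)\wedge T$, formula \eqref{eq:rep} and It\^o's isometry give
\[
\E^a\Big[\frac1\varepsilon\int_t^{t+\varepsilon}Z^a_s\,ds\Bigm|\cF_t\Big]
=\frac1\varepsilon\,\E^a\big[g(X_T)(B^a_{t'}-B^a_t)\bigm|\cF_t\big].
\]
Here $B^a_{t'}-B^a_t=X_{t'}-X_t-\int_t^{t'}\beta(s,X_s)\,ds$. By the Markov property, the right side equals $z_\varepsilon(t,X_t)$ for a Borel function $z_\varepsilon$ on $S$. Since $Z^a_t$ is $\cF_t$-measurable, Jensen's inequality yields
\[
\E^a\int_0^T|z_\varepsilon(t,X_t)-Z^a_t|^2dt
\le\E^a\int_0^T\Big|\frac1\varepsilon\int_t^{t+\varepsilon}Z^a_s\,ds-Z^a_t\Big|^2dt .
\]
The right side tends to $0$ with $\varepsilon$, by continuity of translations in $L^2$. The processes of the form $z(t,X_t)$ form a closed subspace of $L^2(dt\otimes d\bP^a)$, so $Z^a$ is one of them.

\step{2}{Weak convergence of feedbacks gives strong convergence of integrands.}

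\emph{If feedbacks $a_n$ converge to a feedback $a$ in the weak$^*$ topology of $L^\infty(S;\R^2)$, then $z^{a_n}\to z^a$ a.e.\ along a subsequence.}

Put $h_n=b^{a_n}-b^a$ and $D_n=\int_0^TZ^a_s\,h_n(s,X_s)\,ds$. Consider the finite signed measure on $S\times S$ given by
\[
\nu(A)=\E^a\int_0^T\!\!\int_0^T\mathbf 1_A\big((r,X_r),(s,X_s)\big)\,Z^a_rZ^a_s\,dr\,ds .
\]
For distinct $r,s>0$, the pair $(X_r,X_s)$ has a Lebesgue density under $\bP$, hence also under $\bP^a$. Therefore $\nu$ vanishes on Lebesgue-null sets and has a density $\rho\in L^1(S\times S)$. It follows that
\[
\E^a[D_n^2]=\int_Sh_n(y)\Big(\int_Sh_n(y')\rho(y,y')\,dy'\Big)dy\longrightarrow0 .
\]
Indeed, the inner integral tends to $0$ for a.e.\ $y$ by weak$^*$ convergence, and dominated convergence applies because $|h_n|\le3$.

Since $|D_n|\le3\int_0^T|Z^a_s|\,ds\in L^4(\bP^a)$, we also have $\E^a[D_n^4]\to0$. Now apply \eqref{eq:change}, then the Cauchy--Schwarz inequality in time with \eqref{eq:var}, then \eqref{eq:change} again:
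\[
\E^a\int_0^T|Z^{a_n}_s-Z^a_s|\,ds
\le\kappa\sqrt T\,\big(\E^{a_n}[D_n^2]\big)^{1/2}
\le\kappa^{3/2}\sqrt T\,\big(\E^a[D_n^4]\big)^{1/4}\longrightarrow0 .
\]
So a subsequence of $(Z^{a_n})$ converges to $Z^a$, $ds\otimes d\bP$-a.e., which proves the claim.

\step{3}{Backward induction with a time lag.}

Extend each $z^{i,a}$ by $0$ for $t>T$. Fix $n\ge1$, put $\delta_n=T/n$, and define a map $\Psi$ from feedbacks to feedbacks by
\[
\Psi(a)(t,x)=\Big(\bar u\big(z^{1,a}(t+\delta_n,x),0\big),\ \bar v\big(z^{2,a}(t+\delta_n,x),0\big)\Big).
\]
Suppose that two feedbacks $a$ and $c$ agree a.e.\ after time $T-k\delta_n$, where $0\le k<n$. By \eqref{eq:var}, so do $z^{i,a}$ and $z^{i,c}$. Hence $\Psi(a)$ and $\Psi(c)$ agree a.e.\ after time $T-(k+1)\delta_n$.

For $k=0$ the hypothesis is empty. By induction, the iterate $\Psi^n$ is a constant map. Its value $a_n=(u_n,v_n)$ satisfies $\Psi(a_n)=\Psi^n(\Psi(a_n))=a_n$.

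\step{4}{Passage to the limit.}

The set of feedbacks is bounded and weak$^*$ closed in $L^\infty(S;\R^2)$, and $L^1(S)$ is separable. So, along a subsequence, $a_n$ converges weak$^*$ to a feedback $a=(u,v)$. By Step 2 we may assume that $z^{i,a_n}\to z^{i,a}$ a.e.\ for $i=1,2$.

The lag does not affect this limit. Put $w_n=\arctan z^{i,a_n}$ and $w=\arctan z^{i,a}$. In the norm of $L^1([0,\infty)\times[-R,R])$, for any $R>0$,
\[
\|w_n(\cdot+\delta_n,\cdot)-w\|\le\|w_n-w\|+\|w(\cdot+\delta_n,\cdot)-w\|\longrightarrow0
\]
by dominated convergence and continuity of translations. Along a further subsequence we thus have $z^{i,a_n}(t+\delta_n,x)\to z^{i,a}(t,x)$ a.e.\ for $i=1,2$.

Since $a_n=\Psi(a_n)$ and $\bar u(\cdot,0)$ is continuous away from $0$, we get $u_n\to\bar u(z^{1,a},0)$ a.e.\ on $\{z^{1,a}\ne0\}$. A bounded a.e.\ limit agrees with the weak$^*$ limit, so $u=\bar u(z^{1,a},u)$ a.e.\ on this set. On $\{z^{1,a}=0\}$ the same equality holds by the definition of $\bar u$. Arguing likewise for $v$, we obtain
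\begin{equation}\label{eq:fixed}
u=\bar u(z^{1,a},u),\qquad v=\bar v(z^{2,a},v)\qquad\text{a.e.\ on }S .
\end{equation}

Take $Y^i=Y^{i,a}$, $Z^i_s=z^{i,a}(s,X_s)$ and $(\theta_s,\vartheta_s)=a(s,X_s)$. By \eqref{eq:rep}, we have $-dY^i_s=Z^i_s\Gamma^a_s\,ds-Z^i_s\,dB_s$ and $Y^i_T=g_i(X_T)$. In view of \eqref{eq:fixed}, this is \eqref{eq:bsde}. Property (ii) of Definition \ref{def:sol} was proved in Step 1.\qed

\section{Generalizations}\label{s:gen}

Section 3 of \cite{HM} indicates three extensions: controls in arbitrary compact intervals acting through continuous functions, a variable diffusion coefficient, and a multidimensional state. We treat them together, for $N$ players and a $d$-dimensional Brownian motion $B$.

\medskip
\noindent\textbf{Assumption (A).} The functions $f:[0,T]\times\R^d\to\R^d$ and $g_1,\dots,g_N:\R^d\to\R$ are Borel, with linear and polynomial growth respectively. The function $\sigma:[0,T]\times\R^d\to\R^{d\times d}$ is Borel, bounded, Lipschitz in $x$ uniformly in $t$, and has a bounded inverse. For each $i$, the set $U_i$ is a compact metric space and $\ell_i:U_i\to\R^d$ is continuous with convex range $K_i$.

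\medskip
The convexity is automatic when $d=1$ and $U_i$ is an interval. Let $X$ solve $dX_s=\sigma(s,X_s)\,dB_s$ with $X_0=x_0$. For a progressively measurable $a=(u^1,\dots,u^N)$ with values in $\prod_iU_i$, set
\[
b^a=\sum_{i=1}^N\ell_i(u^i),\qquad \Gamma^a_s=\sigma^{-1}(s,X_s)\big(f(s,X_s)+b^a_s\big).
\]
Define $\bP^a$, $B^a$, $J_i$ and the $\R^d$-valued integrands $Z^{i,a}$ as before, and put $p^{i,a}_s=\sigma^{-1}(s,X_s)^\top Z^{i,a}_s$.

\begin{theorem}
Under Assumption (A), the game has a feedback NEP $a=(u^1,\dots,u^N)$ such that, for every $i$,
\begin{equation}\label{eq:max}
p^{i,a}_s\cdot\ell_i(u^i_s)=\max_{k\in K_i}p^{i,a}_s\cdot k,\qquad ds\otimes d\bP\text{-a.e.}
\end{equation}
In particular, $\ell_i(u^i)$ lies on the boundary of $K_i$ a.e.\ on $\{Z^{i,a}\ne0\}$. The processes $Y^{i,a}$ have the form required in Definition \ref{def:sol}(ii).
\end{theorem}

\begin{proof}
A continuous surjection between compact metric spaces has a Borel right inverse. We may therefore assume that $U_i=K_i$ and that $\ell_i$ is the identity. The proofs of Subsection \ref{ss:proofs} then apply with the following changes.

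\smallskip
\noindent\textbf{(i)} Estimate \eqref{eq:gronwall} holds with $B^a$ replaced by $M^a=\int_0^\cdot\sigma(s,X_s)\,dB^a_s$, which has bounded quadratic variation. The same estimate shows that $\bP^a$ is a probability. Indeed, if $\tau_m$ is the first time that $|X|\ge m$, then applying it up to $\tau_m$ under $\zeta^a_{T\wedge\tau_m}\,d\bP$ gives $\E[\zeta^a_T\mathbf 1_{\{\tau_m\ge T\}}]\to1$.

The differences $\Gamma^c-\Gamma^a$ are uniformly bounded, so \eqref{eq:change} holds with another constant. In \eqref{eq:mean}, \eqref{eq:var} and \eqref{eq:identity}, the product $Z^{i,a}(b^c-b^a)$ becomes $p^{i,a}\cdot(b^c-b^a)$. By \eqref{eq:mean}, any $a$ satisfying \eqref{eq:max} is a NEP.

\smallskip
\noindent\textbf{(ii)} In Step 1, the equation for $X$ under a feedback is well posed in law, by Girsanov's theorem and the well-posedness of the equation without drift. It therefore defines a measurable strong Markov family \cite[Section 10.1]{SV}. We use the increments of $M^a=X-x_0-\int_0^\cdot\beta(s,X_s)\,ds$ in place of those of $B^a$. This shows that $\sigma(s,X_s)Z^{i,a}_s$ is a Borel function of $(s,X_s)$. Hence so is $p^{i,a}_s$, which we write as $p^{i,a}(s,X_s)$.

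\smallskip
\noindent\textbf{(iii)} Under (A), the process $X$ has strictly positive transition densities under $\bP$. This follows from Aronson's bounds \cite{Ar}, since its generator can be written in divergence form with bounded coefficients. The identification of null sets and the absolute continuity of $\nu$ need nothing more. Treating each of the $d$ terms of the scalar product in $D_n$ as in Step 2, we find that weak$^*$ convergence $a_n\to a$ implies $p^{i,a_n}\to p^{i,a}$ a.e.\ along a subsequence.

\smallskip
\noindent\textbf{(iv)} In Step 3, let the $i$th component of $\Psi(a)(t,x)$ be the lexicographically smallest maximizer of $k\mapsto p^{i,a}(t+\delta_n,x)\cdot k$ on $K_i$. This is a Borel choice. In Step 4, the set of feedbacks is weak$^*$ closed because each $K_i$ is compact and convex. As before, along a subsequence, $a_n\to a$ weak$^*$ and $q^i_n:=p^{i,a_n}(\cdot+\delta_n,\cdot)\to p^{i,a}$ a.e. For every $k\in K_i$,
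\[
\frac{q^i_n}{1+|q^i_n|}\cdot(u^i_n-k)\ge0\qquad\text{a.e.}
\]
The first factor converges boundedly a.e.\ and the second converges weak$^*$, so the product converges weak$^*$. Hence $p^{i,a}\cdot(u^i-k)\ge0$ a.e. Letting $k$ run through a countable dense subset of $K_i$ gives \eqref{eq:max}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ar} D.~G. Aronson, \emph{Non-negative solutions of linear parabolic equations}, Ann. Scuola Norm. Sup. Pisa (3), 22 (1968), pp.~607--694.

\bibitem{Bi} J.-M. Bismut, \emph{Th\'eorie probabiliste du contr\^ole des diffusions}, Mem. Amer. Math. Soc., 4 (1976), no.~167.

\bibitem{Bo} V.~S. Borkar, \emph{A topology for Markov controls}, Appl. Math. Optim., 20 (1989), pp.~55--62.

\bibitem{BG} V.~S. Borkar and M.~K. Ghosh, \emph{Stochastic differential games: occupation measure based approach}, J. Optim. Theory Appl., 73 (1992), pp.~359--385; correction, 88 (1996), pp.~251--252.

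\bibitem{CJPS} E. \c{C}inlar, J. Jacod, P. Protter and M.~J. Sharpe, \emph{Semimartingales and Markov processes}, Z. Wahrsch. Verw. Gebiete, 54 (1980), pp.~161--219.

\bibitem{DV} M.~H.~A. Davis and P. Varaiya, \emph{Dynamic programming conditions for partially observable stochastic systems}, SIAM J. Control, 11 (1973), pp.~226--261.

\bibitem{EPQ} N. El Karoui, S. Peng and M.-C. Quenez, \emph{Backward stochastic differential equations in finance}, Math. Finance, 7 (1997), pp.~1--71.

\bibitem{HLP} S. Hamad\`ene, J.-P. Lepeltier and S. Peng, \emph{BSDEs with continuous coefficients and stochastic differential games}, in Backward Stochastic Differential Equations, Pitman Res. Notes Math. Ser. 364, Longman, 1997, pp.~115--128.

\bibitem{HMa} S. Hamad\`ene and P. Mannucci, \emph{Regularity of Nash payoffs of Markovian nonzero-sum stochastic differential games}, arXiv:1711.02357, 2017.

\bibitem{HMunb} S. Hamad\`ene and R. Mu, \emph{Existence of Nash equilibrium points for Markovian nonzero-sum stochastic differential games with unbounded coefficients}, arXiv:1308.5882, 2013.

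\bibitem{HM} S. Hamad\`ene and R. Mu, \emph{On the bang-bang type Nash equilibrium point for Markovian nonzero-sum stochastic differential game}, arXiv:1412.1214, 2014. See also their note in C. R. Math. Acad. Sci. Paris, 352 (2014), pp.~699--706.

\bibitem{HM20} S. Hamad\`ene and R. Mu, \emph{Discontinuous Nash equilibrium points for nonzero-sum stochastic differential games}, Stochastic Process. Appl., 130 (2020), pp.~6901--6926.

\bibitem{HSW} S. Hamad\`ene, H. Shi and Z. Wu, \emph{Multidimensional infinite-horizon Markovian backward stochastic differential equations with continuous coefficients and nonzero-sum differential games}, arXiv:2610.37141, 2026.

\bibitem{KS} I. Karatzas and S.~E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, 1991.

\bibitem{Ma} P. Mannucci, \emph{Nonzero-sum stochastic differential games with discontinuous feedback}, SIAM J. Control Optim., 43 (2004), pp.~1222--1233.

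\bibitem{RY} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.

\bibitem{SV} D.~W. Stroock and S.~R.~S. Varadhan, \emph{Multidimensional Diffusion Processes}, Springer, 1979.

\bibitem{To} L. Tonelli, \emph{Sulle equazioni funzionali del tipo di Volterra}, Bull. Calcutta Math. Soc., 20 (1928), pp.~31--48.

\end{thebibliography}

\end{document}
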